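\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ETI}{\textsf{OnlineETI}}

\title{Efficient Experimental Design with Temporal Interference:\\ A Second Moment Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimenter who has one run of a system, and may switch at will between two Markov chains, wants to estimate the difference of their steady state rewards. The main theorem of Glynn, Johari and Rasouli (2020) identifies, through a convex program, the sampling frequencies that minimize the asymptotic variance of the maximum likelihood estimator. Their proof passes through a stable martingale central limit theorem. We give a short, self-contained proof that computes two moments directly and never uses convergence in distribution.

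One clause of the theorem is false as printed: a design can have the optimal limiting frequencies while its scaled variance tends to infinity. We prove the rest as stated, and give a necessary and sufficient condition for that clause. We also show that the clause holds with no extra condition once events of vanishing probability are discarded. Both designs proposed in the original paper satisfy our condition.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a platform that must choose between two dispatch algorithms, and can test them only by switching its entire system from one to the other. Each algorithm then inherits the states left behind by its rival. Glynn, Johari and Rasouli \cite{GJR} model this \emph{temporal interference} with two Markov chains on one finite state space (Section~\ref{sec:model}). They estimate the difference in steady state reward by the maximum likelihood estimator (MLE; Section~\ref{sec:mle}). They compare all \emph{time-average regular} designs (TAR; Section~\ref{sec:tar}), meaning those whose sampling frequencies converge to a possibly random limit. Their main result, \cite[Theorem 12]{GJR}, says that the least asymptotic variance is the value of a convex program, and that it is attained by every design whose frequencies converge to the minimizer $\kappa^*$.

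That result concerns variances, but its proof first derives a mixed Gaussian limit law. This takes Prohorov's theorem, the stable martingale central limit theorem \cite{HH} and the Cram\'er--Wold device. The proof then returns to moments by Skorohod representation, with separate arguments for the lower and upper bounds.

In Section~\ref{sec:var} we obtain both bounds from one calculation. The error of the MLE is a sum of martingales with random weights. Under a TAR design the weights converge, so they can be frozen at a fixed time, at a cost controlled by Cauchy--Schwarz. The first two moments then follow from the martingale property. The only other tools are the inequalities of Markov and Jensen, bounded and monotone convergence, and compactness. We assume no result of \cite{GJR}.

The theorem cannot be proved exactly as printed, because the word ``every'' is too strong. Convergence of frequencies allows rare runs on which one chain is hardly sampled, and these runs can dominate the variance. Appendix~\ref{sec:example} gives a counterexample with one state. Our Theorem~\ref{thm:main} proves the claims about the convex program and the lower bound under the original hypotheses, shows that the bound is attained, and determines exactly which designs attain it. In Section~\ref{sec:online} we show that the adaptive design of \cite{GJR} is among them.

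{\bf Related work}. The closest work is \cite{GJR}, and we know of no other proof of its main theorem. We keep its error identity (Lemma~\ref{lem:identity}), which rests on the perturbation formula of Schweitzer \cite{Schweitzer}, and its use of Jensen's inequality. Freezing a weight at a fixed time is the device behind R\'enyi's mixing sequences and stable convergence \cite{Renyi,AE}. Our observation is that applying it to moments makes the limit law unnecessary. The balance equations for expected frequencies are classical \cite{Derman}, as is the use of Poisson's equation for controls that converge to a stationary one \cite{Mandl}. Separating out the runs with small sample counts is standard in the study of adaptive allocation for bandits \cite{AGS,CLGMA}.

Later work treats neighboring questions. Su, Banerjee and Klabjan \cite{SBK} prove central limit theorems for controlled chains under return time and mixing conditions, which TAR designs need not satisfy. Cram\'er--Rao bounds are known for Markovian experiments \cite{FLPZ,CSW} and for sequential experiments on independent units \cite{LS}. These require some form of unbiasedness or regularity of the estimator, whereas the bound here concerns the MLE under an arbitrary TAR design with positive limits.

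\section{Preliminaries}
\label{sec:model}

This section recalls the model of \cite{GJR} and proves two standard facts.

{\bf Notation}. Distributions are row vectors, functions are column vectors, and $e$ is the column of ones. We write $\E\{Y;B\}=\E\{Y\one(B)\}$, and $\min\kappa$ for the smallest entry of a vector $\kappa$. Constants in $O(\cdot)$ may depend on anything except $n$.

{\bf Chains and rewards}. Let $P(1),P(2)$ be irreducible transition matrices on a finite set $S$, with stationary distributions $\pi(1),\pi(2)$. A \emph{cell} is a pair $i=(\ell,x)\in\{1,2\}\times S$, and we abbreviate $\pi(i)=\pi(\ell,x)$ and $P(i,y)=P(\ell,x,y)$. Sampling cell $i$ produces a next state $X'\sim P(i,\cdot)$ and a bounded reward $R'$, whose law may depend on $i$ and $X'$. We write $\E_i$ and $\Var_i$ for mean and variance under this law of $(X',R')$, and $r(i)=\E_i R'$. The \emph{treatment effect} is
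\[ \alpha=\pi(2)r(2)-\pi(1)r(1). \]

{\bf Policies}. Let $\G_n=\sigma(X_j,U_j,V_j:j\le n)$. Here $X_j$ is the state, and $U_j,V_j$ are fresh independent uniform variables; $U_j$ is available for randomization and $V_j$ generates the reward $R_j$. A \emph{policy}, or design, is an adapted sequence $A_n\in\{1,2\}$. Put $Z_n=(A_n,X_n)$. Given $\G_n$, the pair $(X_{n+1},R_{n+1})$ is a sample from cell $Z_n$.

{\bf Poisson's equation}. Let $Q$ be an irreducible stochastic matrix with stationary distribution $\mu$. If $(I-Q+e\mu)h=0$, multiplying by $\mu$ gives $\mu h=0$. Then $h=Qh$, so $h$ is constant, and hence zero. Thus $W=(I-Q+e\mu)^{-1}$ exists. For any $f$, the vector $h=Wf$ solves $h-Qh=f-(\mu f)e$. If $\mu'$ is a stationary distribution of another stochastic matrix $Q'$, then $(\mu'-\mu)(I-Q+e\mu)=\mu'(Q'-Q)$, that is,
\begin{equation}\label{eq:perturb}
\mu'-\mu=\mu'(Q'-Q)W.
\end{equation}

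{\bf Martingale moments}. If $M_n$ is a martingale with $M_0=0$ and increments bounded by $b$, then for each $\delta>0$,
\begin{equation}\label{eq:moments}
\E M_n^2\le b^2n,\qquad \E M_n^4\le 4b^4n^2,\qquad \PP(|M_n|\ge\delta n)=O(n^{-2}).
\end{equation}
The first bound holds because the increments are orthogonal. Expanding the fourth power and using $4b^3|M_n|\le 2b^2M_n^2+2b^4$ gives $\E M_{n+1}^4\le\E M_n^4+(8n+3)b^4$, which proves the second. The third follows by Markov's inequality.

\section{The Maximum Likelihood Estimator}
\label{sec:mle}

In this section we express the error of the MLE through martingales. Both lemmas hold under every policy, and are proved in Appendix~\ref{sec:proofs34}.

Let $\Gamma_n(i)=\sum_{j<n}\one(Z_j=i)$ and $\gamma_n=\Gamma_n/n$. Let $\hat P_n(i,y)$ and $\hat r_n(i)$ be the averages of $\one(X'=y)$ and $R'$ over the $\Gamma_n(i)$ samples from cell $i$, an empty average being zero. Let $J$ be the first time that $\hat P_n(1)$ and $\hat P_n(2)$ are both irreducible stochastic matrices. They remain so for $n\ge J$, with stationary distributions $\hat\pi_n(1)$ and $\hat\pi_n(2)$. The MLE is
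\[ \hat\alpha_n=\hat\pi_n(2)\hat r_n(2)-\hat\pi_n(1)\hat r_n(1)\quad (n\ge J),\qquad \hat\alpha_n=0\quad(n<J). \]
It is bounded uniformly in $n$, because the rewards are bounded.

For a bounded function $f$ of $(X',R')$, the process
\[ M_n^f(i)=\sum_{j<n}\one(Z_j=i)\big(f(X_{j+1},R_{j+1})-\E_i f\big) \]
is a martingale with bounded increments, and $M_n^f(i)/\Gamma_n(i)$ is the error of the sample mean of $f$ in cell $i$. For $i=(\ell,x)$ define
\[ g(\ell)=(I-P(\ell)+e\pi(\ell))^{-1}r(\ell),\qquad \sigma^2(i)=\Var_i\big(R'+g(\ell,X')\big), \]
and write $M_n(i)$ for $M_n^f(i)$ with $f=R'+g(\ell,X')$.\footnote{This is the definition of $\sigma^2$ in \cite{GJR}. The two-term expansion displayed after it there omits the dependence of the mean reward on $X'$. We use the definition throughout, including for the estimate $\hat\sigma_n^2$ in Section~\ref{sec:online}.}

\begin{lemma}\label{lem:identity}
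Let $s(\ell,x)=(-1)^\ell$. For $n\ge J$,
\[ \hat\alpha_n-\alpha=\sum_i s(i)\,\hat\pi_n(i)\,\frac{M_n(i)}{\Gamma_n(i)}. \]
\end{lemma}

\begin{lemma}\label{lem:consistent}
Fix $\varepsilon,\delta>0$. Outside an event of probability $O(n^{-2})$, the inequality $\min\gamma_n>\varepsilon$ implies that $n\ge J$ and $\max_i|\hat\pi_n(i)-\pi(i)|\le\delta$.
\end{lemma}

\section{TAR Policies and Their Limits}
\label{sec:tar}

We next describe the class of designs and the frequencies they can achieve.

\begin{definition}
A policy is \emph{TAR} with \emph{policy limits} $\gamma$ if $\gamma_n\to\gamma$ in probability; $\gamma$ may be random. We call it \emph{positive TAR} if also $\min\gamma>0$ almost surely.
\end{definition}

Let $\K$ be the compact convex set of probability vectors $\kappa$ on cells that satisfy
\begin{equation}\label{eq:balance}
\kappa(1,y)+\kappa(2,y)=\sum_i\kappa(i)P(i,y),\qquad y\in S.
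\end{equation}
For $\kappa\in\K$ with positive entries, put $p_\kappa(\ell,x)=\kappa(\ell,x)/(\kappa(1,x)+\kappa(2,x))$. The \emph{Markov policy of $\kappa$} takes $A_n=1$ exactly when $U_n\le p_\kappa(1,X_n)$. The following is proved in Appendix~\ref{sec:proofs34}.

\begin{proposition}\label{prop:limits}
{\rm(a)} Every TAR policy has $\E\gamma\in\K$.

{\rm(b)} If $\kappa\in\K$ has positive entries, then under its Markov policy, $\PP(|\gamma_n(i)-\kappa(i)|>\delta)=O(n^{-2})$ for all $i$ and $\delta>0$.
\end{proposition}

\section{The MLE with TAR Policies: Efficiency from Two Moments}
\label{sec:var}

Section~\ref{ssec:moments} computes the mean and second moment of the scaled error on the runs where no cell is undersampled. Section~\ref{ssec:optimal} deduces the main theorem. The proofs are in Appendix~\ref{sec:proofs5}. Throughout, let
\[ Y_n=\sqrt n\,(\hat\alpha_n-\alpha),\qquad v(\kappa)=\sum_i\frac{\pi^2(i)\sigma^2(i)}{\kappa(i)}. \]
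We call a sequence of events $C_n\in\G_n$ \emph{typical} if $\PP(C_n)\to1$. The main example is the whole sample space, $C_n=\Omega$.

\subsection{A Limit for Two Moments}
\label{ssec:moments}

The next lemma takes the place of the central limit theorem.

\begin{lemma}\label{lem:freeze}
Let $N_n$ be a martingale with $\|N_n\|_2\le a_n$, where $a_n\to\infty$. If $H_n$ is adapted and converges in $L^2$, then $\E\{H_nN_n\}/a_n\to0$.
\end{lemma}

We apply it to $M_n(i)$ and to the compensated products $M_n(i)M_n(k)$, with $H_n$ built from the weights in Lemma~\ref{lem:identity}. This gives the following result.

\begin{theorem}\label{thm:moments}
Consider a TAR policy with limits $\gamma$, a typical sequence $C_n$, and $\varepsilon>0$ with $\PP(\min\gamma=\varepsilon)=0$. Put $B_n=C_n\cap\{\min\gamma_n>\varepsilon\}$ and $B=\{\min\gamma>\varepsilon\}$. Then
\[ \PP(B_n)\to\PP(B),\qquad \E\{Y_n;B_n\}\to0,\qquad \E\{Y_n^2;B_n\}\to\E\{v(\gamma);B\}. \]
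\end{theorem}

\subsection{Optimal TAR Policies}
\label{ssec:optimal}

We use the notion of efficiency in \cite[Definition 11]{GJR}.

\begin{definition}
A positive TAR policy with MLE $\hat\alpha_n^*$ is \emph{efficient} if
\[ \limsup_{n\to\infty} n\Var(\hat\alpha_n^*)\le\liminf_{n\to\infty} n\Var(\hat\alpha_n) \]
for the MLE $\hat\alpha_n$ of every positive TAR policy.
\end{definition}

\begin{theorem}\label{thm:main}
Assume $\sigma(i)>0$ for every cell $i$.
\begin{enumerate}
\item[\rm(a)] The function $v$ has a unique minimizer $\kappa^*$ on $\K$, and $\min\kappa^*>0$. Write $v^*=v(\kappa^*)$.

\item[\rm(b)] For every positive TAR policy and every typical sequence $C_n$, in particular $C_n=\Omega$,
\[ \liminf_{n\to\infty} n\Var(\hat\alpha_n\mid C_n)\ \ge\ \E v(\gamma)\ \ge\ v^*. \]
The last inequality is strict unless $\gamma=\kappa^*$ almost surely.

\item[\rm(c)] Fix any $\varepsilon\in(0,\min\kappa^*)$, and let $\rho_n=\E\{Y_n^2;\min\gamma_n\le\varepsilon\}$. For every TAR policy with $\gamma=\kappa^*$ almost surely, the events $B_n=\{\min\gamma_n>\varepsilon\}$ are typical, and
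\begin{equation}\label{eq:expansion}
n\Var(\hat\alpha_n\mid B_n)\to v^*,\qquad n\Var(\hat\alpha_n)=v^*+(1+o(1))\rho_n+o(1).
\end{equation}

\item[\rm(d)] A positive TAR policy is efficient if and only if $\gamma=\kappa^*$ almost surely and $\rho_n\to0$. In that case $n\Var(\hat\alpha_n)\to v^*$. A sufficient condition for $\rho_n\to0$ is
\begin{equation}\label{eq:tail}
\PP(\min\gamma_n\le\varepsilon)=o(1/n).
\end{equation}
The Markov policy of $\kappa^*$ is efficient.
\end{enumerate}
\end{theorem}

Theorem 12 of \cite{GJR} consists of (a) and the claim that $\gamma=\kappa^*$ alone implies efficiency and $n\Var(\hat\alpha_n)\to v^*$. By (b) and (c), that claim is true for every such policy if variance is computed after discarding events of vanishing probability, even when competing policies may do the same. By (d), it is true for the ordinary variance precisely when $\rho_n\to0$. Appendix~\ref{sec:example} shows that this condition can fail, and that $o(1/n)$ in \eqref{eq:tail} cannot be weakened to $O(1/n)$.

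\section{The Online Design: \ETI}
\label{sec:online}

The efficiency of the adaptive design \ETI\ in \cite[Theorem 13]{GJR} is deduced there from the clause that fails. We show that the conclusion is nevertheless correct. This section is not needed for Theorem~\ref{thm:main}.

The design is as follows. For $n\ge J$, compute $\hat g_n$ from $\hat P_n$ and $\hat r_n$, and let $\hat\sigma_n^2(\ell,x)$ be the empirical variance of $R'+\hat g_n(\ell,X')$ in cell $(\ell,x)$. Let $\hat\kappa_n$ minimize $\sum_i\hat\pi_n^2(i)\hat\sigma_n^2(i)/\kappa(i)$ over $\K$. Since $\K$ involves the unknown $P$, we also allow the variant that uses $\hat P_n$ in \eqref{eq:balance}. With $\Lambda_n(x)=\Gamma_n(1,x)+\Gamma_n(2,x)$, set
\[ \hat p_n(\ell,x)=\big(1-\Lambda_n(x)^{-1/2}\big)\,p_{\hat\kappa_n}(\ell,x)+\tfrac12\Lambda_n(x)^{-1/2}. \]
If $n<J$, or this expression is undefined, set $\hat p_n(\ell,x)=1/2$. The design takes $A_n=1$ exactly when $U_n\le\hat p_n(1,X_n)$. The next theorem is proved in Appendix~\ref{sec:proofs6}.

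\begin{theorem}\label{thm:online}
Assume $\sigma(i)>0$ for every cell $i$. Under either variant of \ETI, $\PP(|\gamma_n(i)-\kappa^*(i)|>\delta)=O(n^{-2})$ for all $i$ and $\delta>0$. Hence the design is TAR with limits $\kappa^*$, satisfies \eqref{eq:tail}, and is efficient.
\end{theorem}

\section{Conclusion}

We end with two remarks. First, the two requirements in Theorem~\ref{thm:main}(d) do different jobs. Convergence of the frequencies determines the error on typical runs, which is all that the lower bound needs. The limit law in \cite[Theorem 8]{GJR} also depends only on typical runs; we neither use nor reprove it, and our example does not contradict it. Attaining the bound in ordinary variance requires control of the rare runs as well.

Second, Lemma~\ref{lem:freeze} gives no rate, because the definition of a TAR policy supplies none. Its proof is an explicit inequality, however, and it would be interesting to turn it into finite horizon guarantees for designs whose frequencies converge at a known speed.

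\appendix

\section{An Example: Delayed Exploration}
\label{sec:example}

Let $S$ have one state, which we drop from the notation, and let both chains pay $\pm1$ with equal probability. Then $\alpha=0$, $\sigma(1)=\sigma(2)=1$, and $v(\kappa)=1/\kappa(1)+1/\kappa(2)$. Thus $\kappa^*=(1/2,1/2)$ and $v^*=4$, a value attained by strict alternation.

Fix $a\in(0,1]$ and put $T=\lceil U_0^{-1/a}\rceil$. Almost surely $2\le T<\infty$, and $\PP(T\ge n)=(n-1)^{-a}$ for $n\ge2$. Take $A_0=2$, take $A_j=1$ for $1\le j<T$, and alternate from time $T$ on. Then $\gamma_n\to\kappa^*$ almost surely. Also $J=2$, so the convention for $n<J$ plays no role.

For $n\ge2$, conditionally on $U_0$, the MLE is a difference of two independent centered sample means. Its conditional variance is $1/\Gamma_n(1)+1/\Gamma_n(2)$. This is always at least $4/n$, and it is at least $1$ on $\{T\ge n\}$, where $\Gamma_n(2)=1$. Therefore
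\[ n\Var(\hat\alpha_n)\ge4\,\PP(T<n)+n(n-1)^{-a}. \]

For $a<1$ the right side tends to infinity. This contradicts the attainment clause of Theorem 12 of \cite{GJR}, and Corollary 10 there, on which it rests. The proof of that corollary applies bounded convergence to $n\hat\pi_n(i)/\max\{\Gamma_n(i),1\}$, which need not be bounded uniformly in $n$. Here, for chain 2, it equals $n$ on $\{T\ge n\}$.

For $a=1$ the right side tends to $5$, so the policy is still inefficient. Since $\min\Gamma_n\ge(n-T-1)/2$, this policy has $\PP(\min\gamma_n\le\varepsilon)=O(1/n)$ for each $\varepsilon<1/2$. The rate in \eqref{eq:tail} is therefore sharp.

\section{Proofs: Sections \ref{sec:mle} and \ref{sec:tar}}
\label{sec:proofs34}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
Fix $\ell$ and omit it. Multiplying \eqref{eq:perturb} by $r$ gives $(\hat\pi_n-\pi)r=\hat\pi_n(\hat P_n-P)g$. Hence
\[ \hat\pi_n\hat r_n-\pi r=\hat\pi_n\big[(\hat r_n-r)+(\hat P_n-P)g\big]. \]
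Entry $x$ of the bracket is the error of the sample mean of $R'+g(X')$ in cell $(\ell,x)$, namely $M_n(\ell,x)/\Gamma_n(\ell,x)$. Subtract the case $\ell=1$ from the case $\ell=2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:consistent}]
If $\min\gamma_n>\varepsilon$, then $|\hat P_n(i,y)-P(i,y)|\le|M_n^f(i)|/(\varepsilon n)$ with $f=\one(X'=y)$. For any $\eta>0$, by \eqref{eq:moments}, all these bounds are below $\eta$ outside an event of probability $O(n^{-2})$. For small enough $\eta$, every positive entry of $P$ is then positive in $\hat P_n$, so $n\ge J$, and \eqref{eq:perturb} gives $\max_i|\hat\pi_n(i)-\pi(i)|\le\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
(a) With $\E\Gamma_n$ in place of $\kappa$, the two sides of \eqref{eq:balance} are $\sum_{j=0}^{n-1}\PP(X_j=y)$ and $\sum_{j=1}^{n}\PP(X_j=y)$, which differ by at most $1$. Divide by $n$, and note that $\E\gamma_n\to\E\gamma$ by bounded convergence.

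(b) Under this policy $Z_n$ is a Markov chain with matrix $Q(i,(\ell,y))=P(i,y)p_\kappa(\ell,y)$. It is irreducible, because $P(1)$ is irreducible and $p_\kappa>0$. Also $\kappa Q=\kappa$ by \eqref{eq:balance}. Fix $i$, and let $h$ solve $h-Qh=\one(\cdot=i)-\kappa(i)e$. Summing along the path gives
\begin{equation}\label{eq:telescope}
\Gamma_n(i)-n\kappa(i)=h(Z_0)-h(Z_n)+\sum_{j<n}\big(h(Z_{j+1})-Qh(Z_j)\big).
\end{equation}
The sum is a martingale with bounded increments, so \eqref{eq:moments} applies.
\end{proof}

\section{Proofs: Section \ref{sec:var}}
\label{sec:proofs5}

\begin{proof}[Proof of Lemma \ref{lem:freeze}]
For $m\le n$ we have $\E\{H_mN_n\}=\E\{H_mN_m\}$. By Cauchy--Schwarz,
\[ \frac{|\E\{H_nN_n\}|}{a_n}\le\frac{|\E\{H_mN_m\}|}{a_n}+\|H_n-H_m\|_2. \]
Let $n\to\infty$, and then $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
By Lemma~\ref{lem:consistent} and the bound $Y_n^2=O(n)$, removing $\{n<J\}$ from $B_n$ changes each of the three quantities by $O(1/n)$. We do so. Since $\PP(\min\gamma=\varepsilon)=0$, we have $\one(B_n)\to\one(B)$ in probability, which gives the first limit. By Lemma~\ref{lem:identity},
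\[ Y_n\one(B_n)=\sum_i w_n(i)\frac{M_n(i)}{\sqrt n},\qquad w_n(i)=s(i)\frac{\hat\pi_n(i)}{\gamma_n(i)}\one(B_n), \]
where $w_n(i)=0$ off $B_n$. The weights are adapted and bounded by $1/\varepsilon$. By Lemma~\ref{lem:consistent} they converge in probability to $s(i)\pi(i)\one(B)/\gamma(i)$. So they, and their pairwise products, converge in $L^2$.

Since $\|M_n(i)\|_2=O(\sqrt n)$, Lemma~\ref{lem:freeze} gives $\E\{Y_n;B_n\}\to0$.

Only one cell is sampled at each step, and the increment of $M(i)$ has conditional variance $\sigma^2(i)$ when that cell is $i$. Hence
\[ N_n(i,k)=M_n(i)M_n(k)-\one(i=k)\,\sigma^2(i)\Gamma_n(i) \]
is a martingale. The fourth moment bound in \eqref{eq:moments} gives $\|N_n(i,k)\|_2=O(n)$. Now
\[ \E\{Y_n^2;B_n\}=\sum_{i,k}\frac{\E\{w_n(i)w_n(k)N_n(i,k)\}}{n}+\sum_i\sigma^2(i)\,\E\{w_n^2(i)\gamma_n(i)\}. \]
The first sum tends to zero by Lemma~\ref{lem:freeze}. The second tends to $\E\{v(\gamma);B\}$ by bounded convergence.
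\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) All the numerators in $v$ are positive. Thus $v:\K\to(0,\infty]$ is continuous, is finite exactly at the vectors with positive entries, and is strictly convex there. The vector $\kappa(i)=\pi(i)/2$ lies in $\K$ and has positive entries. Since $\K$ is compact and convex, (a) follows.

(b) Take $\varepsilon>0$ with $\PP(\min\gamma=\varepsilon)=0$ and $\PP(\min\gamma>\varepsilon)>0$; all small $\varepsilon$ outside a countable set qualify. Let $B_n$ and $B$ be as in Theorem~\ref{thm:moments}. Because $B_n\subseteq C_n$,
\[ \Var(Y_n\mid C_n)\ge\min_{c\in\mathbb R}\E\{(Y_n-c)^2;B_n\}=\E\{Y_n^2;B_n\}-\frac{(\E\{Y_n;B_n\})^2}{\PP(B_n)}\longrightarrow\E\{v(\gamma);B\}. \]
Letting $\varepsilon\downarrow0$ gives the first inequality, by monotone convergence. Next, $\E v(\gamma)\ge v(\E\gamma)\ge v^*$ by Jensen's inequality and Proposition~\ref{prop:limits}(a). Equality in the first step forces $\gamma$ to be almost surely constant, by strict convexity. Equality in the second forces $\E\gamma=\kappa^*$.

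(c) Theorem~\ref{thm:moments} with $C_n=\Omega$ gives $\PP(B_n)\to1$, $\E\{Y_n;B_n\}\to0$ and $\E\{Y_n^2;B_n\}\to v^*$. This proves the first claim in \eqref{eq:expansion}, and shows that $\E Y_n^2=v^*+\rho_n+o(1)$. The second claim follows because, by Cauchy--Schwarz,
\[ (\E Y_n)^2\le2(\E\{Y_n;B_n\})^2+2\,\PP(B_n^c)\rho_n=o(1)+o(1)\rho_n. \]

(d) Condition \eqref{eq:tail} implies $\rho_n\to0$, since $Y_n^2=O(n)$. By Proposition~\ref{prop:limits}(b), the Markov policy of $\kappa^*$ has limits $\kappa^*$ and satisfies \eqref{eq:tail}. By (c), its scaled variance therefore tends to $v^*$. In view of (b), a positive TAR policy is thus efficient if and only if $n\Var(\hat\alpha_n)\to v^*$. By (b) again, this limit requires $\gamma=\kappa^*$ almost surely. For such a policy, (c) shows that it is equivalent to $\rho_n\to0$.
\end{proof}

\section{Proofs: Section \ref{sec:online}}
\label{sec:proofs6}

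\begin{proof}[Proof of Theorem \ref{thm:online}]
\emph{Step 1: every cell is sampled polynomially often.} Let $\mathcal F_j$ be a filtration, let $E_j\in\mathcal F_{j+1}$, and put $q_j=\PP(E_j\mid\mathcal F_j)$. Since $1-q+q\exp(-1)\le\exp(-q/2)$, the process $\exp\sum_{j<n}(q_j/2-\one(E_j))$ is a supermartingale. So, with probability at least $1-n^{-2}$,
\[ \sum_{j<n}\one(E_j)\ge\tfrac12\sum_{j<n}q_j-2\log n. \]
Apply this to $E_j=\{Z_j=(\ell,x)\}$ with $\mathcal F_j=\sigma(\G_{j-1},X_j,V_j)$, where $\G_{-1}$ is trivial. Each of the $\Lambda_n(x)$ visits to $x$ has $q_j\ge\frac12\Lambda_n(x)^{-1/2}$. Apply it also to $E_j=\{Z_j=(1,x),X_{j+1}=y\}$ with $\mathcal F_j=\G_j$. Outside an event of probability $O(n^{-2})$ we obtain, for all $\ell,x,y$,
\[ \Gamma_n(\ell,x)\ge\tfrac14\sqrt{\Lambda_n(x)}-2\log n,\qquad \Lambda_n(y)\ge\tfrac12P(1,x,y)\Gamma_n(1,x)-2\log n-1. \]
Some state has $\Lambda_n(x)\ge n/|S|$, and chain $1$ reaches every state from it in at most $|S|-1$ steps. Iterating the two inequalities along these paths gives $\min\Gamma_n\ge n^\beta$ for large $n$, where $\beta=2^{-|S|-1}$.

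\emph{Step 2: the choice probabilities concentrate.} Hoeffding's lemma \cite{Hoeffding} states that a centered variable $D$ with $|D|\le b$ has $\E\exp(\lambda D)\le\exp(\lambda^2b^2/2)$. So if $|f-\E_if|\le b$, then $\exp(\lambda M_n^f(i)-\lambda^2b^2\Gamma_n(i)/2)$ is a supermartingale. For $\theta>0$, the choices $\lambda=\pm\theta/b^2$ give
\[ \PP\big(|M_n^f(i)|\ge\theta\Gamma_n(i),\ \Gamma_n(i)\ge n^\beta\big)\le2\exp\big(-\theta^2n^\beta/(2b^2)\big). \]
By Step 1, outside an event of probability $O(n^{-2})$, the sample means of $\one(X'=y)$, $R'\one(X'=y)$ and $(R')^2$ in every cell are within $\theta$ of their true values.

Consider any sequence of data sets along which these sample means tend to their true values. Then $\hat P$ is eventually irreducible, $\hat\pi\to\pi$ by \eqref{eq:perturb}, and hence $\hat g\to g$ and $\hat\sigma\to\sigma$. The feasible set contains points that tend to $\kappa^*$. In the first variant take $\kappa^*$ itself. In the second take the stationary distribution of the matrix $\hat P(i,y)p_{\kappa^*}(\ell,y)$, and use \eqref{eq:perturb}. Comparing objective values, every limit point $\kappa$ of the minimizers $\hat\kappa$ has $v(\kappa)\le v^*$. It also lies in $\K$, so $\hat\kappa\to\kappa^*$.

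Put $\Delta_n=\max_i|\hat p_n(i)-p_{\kappa^*}(i)|$. Choosing $\theta$ small, and using $\Lambda_n(x)\ge n^\beta$, we conclude that $\PP(\Delta_n>\eta)=O(n^{-2})$ for every $\eta>0$.

\emph{Step 3: the frequencies concentrate.} Take $\kappa=\kappa^*$ in \eqref{eq:telescope}, an identity that holds on every path. Given $\G_j$, the $j$th summand has mean at most $2\|h\|_\infty\E\{\Delta_{j+1}\mid\G_j\}$ in absolute value. Subtracting these conditional means leaves a martingale $L_n$ with bounded increments. Since $\Delta_j\le1$, for every $\eta>0$ we have
\[ |\Gamma_n(i)-n\kappa^*(i)|\le|L_n|+2\|h\|_\infty\Big(2+2\eta n+\sum_{\eta n\le j<n}\PP(\Delta_{j+1}>\eta\mid\G_j)\Big). \]
By Step 2 the last sum has mean $O(1/n)$, so it exceeds $\eta n$ with probability $O(n^{-2})$. By \eqref{eq:moments}, $|L_n|$ also exceeds $\eta n$ with probability $O(n^{-2})$. Taking $\eta$ small in terms of $\delta$ proves the stated bound. Efficiency now follows from Theorem~\ref{thm:main}(d).
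\end{proof}

\end{document}
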